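# Crowdsourcing with Tullock Contests of Unknown Size: Tight Exponents for Winner-Dependent Prizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Kanhere, Tan, Wu and Wu showed that a Tullock contest whose prize depends on the winner's contribution can earn a profit proportional to the number of players. Their prize function must be recomputed for each crowd size. We determine how much of this profit a single prize function can keep. In our setting, private costs are i.i.d., contributions are bounded, and the convex cost of contributing $x$ behaves like $x^p$ near zero. The players observe their number $n$, while the crowdsourcer knows only that $m\le n\le N$, for a fixed $m\ge2$. For $p>1$, the best profit per player that can be guaranteed in every equilibrium is $\Theta(N^{-1/(p+1-1/m)})$. For $p=1$, provided profit is possible at all, it is $N^{-1/(2-\max\{1/m,\theta^*\})+o(1)}$, where $\theta^*$ solves an explicit moment equation of the prior. These exponents require prizes that fall as the winner contributes more. Nondecreasing prize functions guarantee only $\Theta(N^{-1/p})$, the same order as a fixed prize (with a minimum contribution if $p=1$).

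## I. Introduction

A crowdsourcing campaign is an open call. Its organizer publishes a reward rule and finds out only later whether ten people or ten thousand have responded. An incentive mechanism for such a campaign should therefore work for crowds of very different sizes.

Luo et al. [1] proposed to run these campaigns as Tullock contests [2], in which each player wins with probability proportional to his contribution. They replaced the usual fixed prize by a *prize function* of the winner's contribution. Under their optimal function, the equilibrium strategy does not depend on the number of players $n$, and profit grows linearly in $n$. They call the first property *agnosticism*.

As a footnote of [1] observes, the dependence on $n$ has moved into the prize function. We ask whether it can be removed from there as well. How well can one prize function, announced before the crowd forms, serve every crowd size?

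We show that a polynomial loss is unavoidable, and we find its exponent. The answer reverses the design principle of [1], where a growing prize encourages each player to contribute more. When the crowd size is unknown, a growing prize gains at most a constant factor over a fixed one, whereas a suitably falling prize gains a polynomial factor.

### A. Related Work

The closest work is [1], whose model we use with a capacity on contributions added. Effort-dependent rewards were studied earlier in all-pay contests by Kaplan et al. [3] and by Cohen, Kaplan and Sela [4]. The latter already found that an optimal reward can decrease in effort. In these papers the designer knows the number of contestants.

Myerson and Wärneryd [5] and Lim and Matros [6] analyze contests whose size is random with a known law. We assume no such law, and only the designer is uncertain. Rokhlin and Usov [7] analyze a fixed prize under complete information as the crowd grows. For identical costs of order $x^p$, they obtain total output of order $n^{1-1/p}$. We show that this fixed-prize rate also limits all nondecreasing prize functions, and that other prize functions beat it.

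Recent work on robust design treats an unknown prior in nonlinear pricing [8] and an unknown cost function in all-pay contests [9]. We know of no earlier bounds for a prize function that must serve several crowd sizes. Our proofs borrow two standard ideas: decomposing a tariff into posted prices [10], and handling a payoff discontinuity through the sum of payoffs [11].

### B. Contributions

All results concern deterministic prize functions of the winner's contribution alone, under the assumptions of Section II.

1. We find the optimal exponent of the profit guarantee over all equilibria. For $p>1$, the bounds match up to a constant factor.
2. We give explicit prize functions that attain this exponent for $p>1$ and approach it for $p=1$.
3. For $p>1$, we find the strictly better exponent available to a crowdsourcer who can choose the equilibrium.
4. We determine the guarantee of nondecreasing prize functions up to a constant factor.

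Section II sets up the model and Section III states the main results. Section IV treats fixed and nondecreasing prizes, Section V works out examples, and Section VI concludes. All proofs are in the Appendix.

## II. Contest Model

There are $n\ge2$ players, and $n$ is common knowledge among them. Their private types $c_i$ are drawn independently from an atomless distribution $F$ on $[\underline c,\overline c]$, where $\underline c>0$ belongs to the support.

Player $i$ chooses a contribution $x_i\in[0,1]$ at cost $c_ih(x_i)$. The function $h$ is convex and continuously differentiable, with
$$h(0)=0,\qquad h'(x)\sim px^{p-1}\quad(x\downarrow0)$$
for some $p\ge1$. Hence both $h(x)$ and $xh'(x)$ are within constant factors of $x^p$ on $(0,1]$. The classical Tullock contest with exponent $1/p$ is the case $h(x)=x^p$, and the lottery is the case $h(x)=x$. Any finite capacity can be normalized to $1$ by a change of units.

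A *prize function* is a bounded, upper semicontinuous map $V:(0,1]\to[0,\infty)$. Its bound may depend on $N$ in any way. Let $S=\sum_jx_j$ and $Y_i=S-x_i$. Player $i$ wins $V(x_i)$ with probability $x_i/S$, and a zero contribution wins nothing. His expected *income* from $x>0$ is
$$I_i(x)=W(x)k_i(x),\qquad\text{where}\quad W(x):=xV(x),\quad k_i(x):=\mathbb E\frac1{x+Y_i}.$$
We put $W(0)=I_i(0)=0$ and $u_i(c)=\sup_x\{I_i(x)-ch(x)\}$.

An *equilibrium* is a Bayesian Nash equilibrium, possibly mixed or asymmetric: almost surely, each contribution is a best response for the player's type.

**Proposition 1 (Existence of Equilibrium).** *Every prize function admits a symmetric equilibrium for every $n\ge2$.*

Let $M=\mathbb ES$, and let $\nu>0$ be the crowdsourcer's value per unit of contribution. The profit is
$$\pi=\nu M-\sum_i\mathbb E I_i(x_i).$$
If $p=1$ then $h(x)\ge x$, and we assume $\nu>\underline c$, since otherwise no contest is profitable.

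Fix $m\ge2$. The best *profit guarantee* is
$$G(N)=\sup_V\ \min_{m\le n\le N}\ \inf_{\text{equilibria}}\ \frac{\pi}{n}.$$
We define $G^+(N)$ by replacing the infimum with a supremum, and $G^\uparrow(N)$ by restricting $G(N)$ to nondecreasing $V$. Asymptotics are taken as $N\to\infty$ with $m,F,h,\nu$ fixed.

A crowdsourcer who knows $n$ can earn $\Theta(1)$ per player in a suitable equilibrium. For instance, he can reward a single small contribution $a$, with a prize that makes a type $\hat c$ slightly above $\underline c$ the marginal entrant. This earns $F(\hat c)(\nu a-\hat ch(a))>0$ per player. Up to constant factors, our guarantees are therefore competitive ratios against knowing $n$.

## III. Optimal Tullock Contest for an Unknown Crowd

All our exponents have the form
$$\gamma(\theta)=\frac1{p+1-\theta},\qquad 0\le\theta\le1,$$
where $\theta$ describes a prize of shape $x^{\theta-1}$. The first lemma says what a large crowd requires.

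**Lemma 1 (Large Crowds).** *In any equilibrium with $M>0$, there is $Z\in[M/n,1]$ with $W(Z)\ge\frac12\underline cMh(Z)$. Consequently, if $W(x)\le C_0x^\theta$ for all $x$, with a constant $C_0$ and $\theta\in[0,1]$, then $M/n=O(n^{-\gamma(\theta)})$.*

A small $\theta$ is therefore desirable. The smallest crowd puts one limit on it.

**Lemma 2 (Small Crowds).** *Let $C_0=m(\nu+\overline ch(1))$.*

*(a) If some equilibrium with $m$ players has $\pi\ge0$, then $W\le C_0$.*

*(b) Suppose every symmetric equilibrium with $m$ players has $\pi\ge0$. Then whenever $V(z)>C_0$, some $x\in(z,1]$ satisfies*
$$\frac{W(x)}{W(z)}>\frac{x+(m-1)z}{mz}\ge\Big(\frac xz\Big)^{1/m}.\tag{1}$$
*Moreover, $W(x)\le C_0x^{1/m}$ for all $x$.*

When $p=1$, the intermediate crowd sizes impose a second limit. Define $\theta^*\in(0,1)$ as the solution of
$$\nu\theta=\frac{\mathbb E[c^{1-b}]}{\mathbb E[c^{-b}]},\qquad b=\frac1{1-\theta}.\tag{2}$$
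The right side is the mean of $c$ when $F$ is reweighted by $c^{-b}$. It is positive, continuous and nonincreasing in $\theta$, and it tends to $\underline c<\nu$ as $\theta\uparrow1$. So the solution exists and is unique.

**Lemma 3 (Intermediate Crowds).** *Let $p=1$ and $0<\theta<\theta^*$. Suppose every symmetric equilibrium with $m\le n\le N$ has $\pi\ge0$. Then every symmetric equilibrium with $N$ players has $M/N\le N^{-\gamma(\theta)+o(1)}$, uniformly in $V$.*

A matching construction shows that these are the only limits. For $\theta\in(0,1)$, put $\delta=\frac12\min\{p-1,1-\theta\}$ and
$$V(x)=\begin{cases}0,&x<x_0,\\ B,&x=a,\\ A\,x^{\theta-1}e^{x^\delta},&\text{otherwise.}\end{cases}\tag{3}$$
Above the minimum contribution $x_0$, this prize decreases, apart from one *bonus level* $a$.

**Proposition 2 (A Falling Prize).** *Let $\theta\in(0,1)$, with $\theta>\theta^*$ if $p=1$. There are $a,B,A>0$ independent of $N$, and $x_0=x_0(N)>0$, for which (3) gives $\pi/n=\Omega(n^{-\gamma(\theta)})$, uniformly in $N$:*

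*(a) in every equilibrium with $1/\theta<n\le N$;*

*(b) if $p>1$, also in every equilibrium with $n=1/\theta\le N$, and in some equilibrium for each $2\le n<1/\theta$.*

**Theorem 1 (Optimal Profit Guarantee).** *If $p>1$, then*
$$G(N)=\Theta\big(N^{-1/(p+1-1/m)}\big).$$
*If $p=1$ and $\nu>\underline c$, then*
$$G(N)=N^{-1/(2-\max\{1/m,\theta^*\})+o(1)}.$$

Three remarks explain the result.

- **The term $1/m$.** Suppose $m$ players all contribute the same tiny amount. One who adds 1% raises his chance of winning by a relative amount of about $(1-1/m)\%$. If the prize falls faster than that, they all stay put and compete for a large prize that was meant for a large crowd.
- **The term $\theta^*$.** In a large crowd with linear costs and a prize of shape $x^{\theta-1}$, type $c$ contributes roughly in proportion to $c^{-b}$ and is paid about $c/\theta$ per unit. Equation (2) is the break-even condition. Lemma 3 shows that no prize function, however irregular, improves on the resulting exponent.
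- **Practical implication.** The loss disappears if the prize may depend on the losers' entries. Paying the winner $T(x)S/x$ gives each contributing player an expected income $T(x)$, whatever $n$ is. Theorem 1 thus measures the cost of using a rule that can be audited from the winning entry alone.

**Theorem 2 (Choosing the Equilibrium).** *For every $p\ge1$, $G^+(N)=O(N^{-1/(p+1)})$. For $p>1$, $G^+(N)=N^{-1/(p+1)+o(1)}$.*

The loss is therefore polynomial even under the most favorable equilibrium. The gap between Theorems 1 and 2 also shows that the uniqueness of equilibrium asserted in [1, Proposition 1] does not extend to all the prize functions admitted here.

## IV. Fixed and Nondecreasing Prizes

We compare against the conventional fixed prize, and against all prizes that grow with the winner's contribution.

**Theorem 3 (Nondecreasing Prize Functions).** *We have $G^\uparrow(N)=\Theta(N^{-1/p})$. This order is attained by a fixed prize if $p>1$, and by a fixed prize with a minimum contribution if $p=1$ and $\nu>\underline c$.*

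Since $1/p=\gamma(1)$ and $\gamma$ is strictly increasing, $G(N)/G^\uparrow(N)$ grows polynomially in every instance of the model.

## V. Performance Evaluation

We evaluate the exponents for the prior used in [1], the uniform distribution on $[1,2]$. Its moments $\mathbb E[c^{-j}]$ for $j=1,2,3,4$ are $\ln2$, $1/2$, $3/8$ and $7/24$. By (2), the values $\nu=4\ln2$, $2$ and $12/7$ give $\theta^*=1/2$, $2/3$ and $3/4$ respectively.

In the table, an entry $\gamma$ means a guarantee of $N^{-\gamma+o(1)}$ per player.

| $h(x)$ | $\nu$ | $m$ | Nondecreasing prize | Optimal prize | Limiting shape |
|---|---|---|---|---|---|
| $x^2$ | any | 2 | $1/2$ | $2/5$ | $x^{-1/2}$ |
| $x^2$ | any | 10 | $1/2$ | $10/29$ | $x^{-9/10}$ |
| $x$ | $12/7$ | any | $1$ | $4/5$ | $x^{-1/4}$ |
| $x$ | $2$ | any | $1$ | $3/4$ | $x^{-1/3}$ |
| $x$ | $\ge4\ln2$ | 2 | $1$ | $2/3$ | $x^{-1/2}$ |

**Quadratic costs.** The first row is the main scenario of [1]. Its equilibrium contributions $\nu/(4c-2)$ respect our capacity when $\nu\le2$. The constant profit per player obtained there becomes $\Theta(N^{-2/5})$ when $n$ is unknown, or $N^{-1/3+o(1)}$ if the equilibrium can be chosen.

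**Impact of the valuation.** In the lottery, $\nu$ changes the exponent itself. With $\nu=2$, a falling prize earns a total of $n^{1/4-\varepsilon}$ up to a constant factor, for any fixed $\varepsilon>0$ and all $2\le n\le N$ at once. A nondecreasing prize that is safe for two players earns a bounded total, however large the crowd is.

## VI. Conclusion

With bounded contributions, the linear profit of [1] cannot be obtained from one prize function of the winner's contribution across all crowd sizes. We have found the exponent of the loss and shown that it calls for a falling prize. For $p=1$, we have not determined the factor $N^{o(1)}$ in Theorem 1 or the exact exponent of $G^+$.

## Appendix: Proofs

The letter $C$ denotes positive constants that depend only on $m,F,h,\nu$ and the fixed exponent $\theta$. We use two facts throughout.

- The function $k_i$ is continuous and decreasing, and $k_i\ge1/n$. By Jensen's inequality, $k_i(x)\ge1/(x+M)$.
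- In equilibrium, every positive point $x$ in the support of $x_i$ is a best response for some type. This follows because $I_i$ is upper semicontinuous on $(0,1]$, $u_i$ is continuous, and the type space is compact. In particular, $V(x)\ge I_i(x)\ge\underline ch(x)$.

### A. Proof of Proposition 1

Set $V(0)=v_0:=\limsup_{x\downarrow0}V(x)$. Consider the game with compact action set $\{(x,v):0\le x\le1,\ 0\le v\le V(x)\}$ and continuous payoff $vx/(S+\varepsilon)-ch(x)$.

As in [12], a strategy is a joint law of type and action with marginal $F$. These laws form a convex, weakly compact set. The best-reply correspondence to a common strategy has a closed graph and nonempty convex values. By the Fan–Glicksberg theorem [13], such a correspondence has a fixed point $\mu_\varepsilon$.

Let $\mu$ be a weak limit along a sequence $\varepsilon\to0$. Put $\alpha=\mu(x=0)$, and define $k$ and $u$ against $\mu$ in the original game. The payoff of each fixed $x>0$ converges, so the equilibrium utilities satisfy $\liminf u_\varepsilon\ge u$. Small contributions give $u\ge v_0\alpha^{n-1}$.

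The total prize paid is at most the function equal to $\sum_iv_ix_i/S$ for $S>0$ and to $v_0$ for $S=0$. This function is upper semicontinuous. Fatou's lemma, the portmanteau theorem and symmetry give
$$\mathbb E_\mu u\le\mathbb E_\mu\big[(vxk(x)-ch(x))\mathbf 1_{x>0}\big]+\frac{v_0\alpha^n}n\le\mathbb E_\mu[u\mathbf 1_{x>0}]+\frac1n\mathbb E_\mu[u\mathbf 1_{x=0}].$$
Since $u\ge0$ and $n\ge2$, almost surely $u=0$ on $\{x=0\}$, and the payoff equals $u$ on $\{x>0\}$. Thus $\mu$ induces an equilibrium. ∎

### B. Proof of Lemma 1

Let $Z$ be the largest point in any player's support, say that of player $i$. Then $Z\ge M/n$. For every $j$ we have $Z+Y_j\le2(Z+Y_i)$, so $k_j(Z)\ge k_i(Z)/2$. Summing the winning probabilities gives
$$1\ge\sum_j\mathbb E[x_j]\,k_j(Z)\ge\tfrac12Mk_i(Z).$$
Together with $W(Z)k_i(Z)\ge\underline ch(Z)$, this proves the first claim.

If $W\le C_0x^\theta$, it follows that $M(M/n)^{p-\theta}\le MZ^{p-\theta}=O(1)$. This is the second claim. ∎

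### C. Proof of Lemma 2

(a) Since $\pi\ge0$, some player has expected income at most $\nu$. By contributing $x$ he could secure a utility of $W(x)/m-\overline ch(1)$. Hence $W(x)\le C_0$.

(b) The second inequality in (1) is the AM–GM inequality. Suppose $V(z)>C_0$ and the first inequality fails for every $x>z$.

Take a symmetric equilibrium for the prize function $V\mathbf 1_{(0,z]}$. Nobody contributes more than $z$, so $Y_i\le(m-1)z$. For $x>z$,
$$\frac{x+Y_i}{z+Y_i}\ge\frac{x+(m-1)z}{mz}\ge\frac{W(x)}{W(z)}.$$
Under $V$, the contribution $x$ therefore earns no more than $z$, and it costs more. So the same strategies form an equilibrium for $V$.

In this equilibrium every type can secure $V(z)/m-\overline ch(1)>\nu$. Each player's expected income then exceeds $\nu$, so $\pi<0$, a contradiction.

Finally, given $x>0$, let $z$ maximize $W(t)/t^{1/m}$ over $[x,1]$. Then (1) cannot hold at $z$, so $V(z)\le C_0$. Hence $W(x)/x^{1/m}\le V(z)z^{1-1/m}\le C_0$. ∎

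### D. Proof of Lemma 3

Choose a symmetric equilibrium for each $n\in[m,N]$. In this proof, the subscripts in $M_n,k_n,I_n,u_n$ denote the crowd size. Put
$$b=\frac1{1-\theta},\qquad q_1=8\max\{\nu,\overline c\},\qquad s_0=\ln^2N,\qquad s_1=\frac{\underline cM_N}{4q_1}.$$
We prove that, for large $N$,
$$M_N^{b+1}\le CNs_0^{b-1}.\tag{4}$$
This suffices because $b/(b+1)=\gamma(\theta)$. All estimates below are uniform in $V$.

We may assume $s_1>s_0$, since otherwise (4) is immediate. Lemma 1 gives $Z$ with
$$W(Z)\ge2q_1s_1h(Z),\qquad h(Z)\ge M_N/N\ge1/N.\tag{5}$$
If $M_n\le s_1$, the option of contributing $Z$ shows that, for all $c$,
$$u_n(c)\ge\frac{W(Z)}{2s_1}-\overline ch(Z)\ge\frac{\overline c}N.\tag{6}$$

**Step 1: if $M_n\ge s_0/3$ and $x\ge N^{-3}$, then $k_n(x)=(1+o(1))/M_n$.**

The rivals' total $Y$ is a sum of independent $[0,1]$ variables with $\mathbb EY\ge M_n-1$. The Chernoff bound states that $\Pr(Y\le(1-\varepsilon)\mathbb EY)\le e^{-\varepsilon^2\mathbb EY/2}$. It gives
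$$\frac1{M_n+1}\le k_n(x)\le\frac1{(1-\varepsilon)\mathbb EY}+N^3e^{-\varepsilon^2\mathbb EY/2}.$$
Take $\varepsilon=(\ln N)^{-1/4}$ and use $M_n\le N$. The same bound shows that $\Pr(Y<1)$ is smaller than any fixed negative power of $N$.

**Step 2: if $s_0/3\le M_n\le s_1$, all contributions are at least $N^{-3}$.**

By (6), nobody contributes zero. Since $V$ is bounded, it follows that $I_n(x)=V(x)\mathbb E[x/(x+Y)]\to0$ as $x\downarrow0$. So the least point $z$ of the support is positive, and $I_n(z)\ge\overline c/N$.

We claim that $V(z)\le CN$. Assume $V(z)>2C_0$, and let $z'$ maximize $W(t)/t^{1/m}$ over $[z,\min\{2z,1\}]$. Then $V(z')\ge V(z)/2>C_0$, so Lemma 2(b) supplies $x>z'$ satisfying (1) at $z'$. The choice of $z'$ forces $x>2z$. Inequality (1) then gives
$$W(x)\ge2^{1/m}W(z),\qquad V(x)\ge\frac{V(z')}m\ge\frac{V(z)}{2m}.$$
Since $Y\ge(n-1)z$,
$$\frac{I_n(z)}{I_n(x)}\le\frac{W(z)}{W(x)}\Big(1+\frac x{nz}\Big)\le2^{-1/m}+\frac{2m}n.$$
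Because $n\ge s_0/3$, the right side is at most a constant less than $1$.

Now $z$ is a best response for some type, so
$$\overline ch(x)\ge I_n(x)-I_n(z)\ge\frac1{CN}.$$
Hence $x\ge1/(CN)$, and $V(z)\le2mV(x)\le2mC_0/x\le CN$, as claimed.

Finally, $\overline c/N\le I_n(z)\le CN\big(z+\Pr(Y<1)\big)$. By Step 1, this gives $z\ge N^{-3}$ for large $N$.

**Step 3: a profit inequality at every scale.**

For $y>0$, let $X(y)$ be the largest maximizer of $W(x)-yh(x)$ on $[0,1]$. The maximum value is convex in $y$, has left derivative $-h(X(y))$, and vanishes for $y>\sup V$. Hence there is a measure $\mu$ on $(0,\infty)$ with
$$h(X(y))=\mu[y,\infty),\qquad W(X(y))=\int_{[y,\infty)}t\,d\mu(t).\tag{7}$$
By Lemma 2(a), $\int t\,d\mu\le C_0$.

Fix a constant $\sigma\in(1,2]$, to be chosen in Step 4. Let $s\in[s_0,s_1]$. Since $M_m\le m\le s<M_N$, there is $n$ with $M_n\le s<M_{n+1}$.

*Contributions with $n+1$ players.* Let $x\ge N^{-3}$ be a best response for type $c$. Since $k_{n+1}$ decreases, every $x'<x$ satisfies
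$$k_{n+1}(x)\big(W(x)-W(x')\big)\ge c\big(h(x)-h(x')\big).$$
By Step 1, $k_{n+1}(x)\le\sigma/s$. So no $x'<x$ is better than $x$ for the objective $W-(cs/\sigma)h$. This implies $x\le X(cs/\sigma)\le h(X(cs/\sigma))$. Averaging over types gives
$$\mathbb E\,h(X(cs/\sigma))\ge\frac{M_{n+1}}{n+1}-N^{-3}\ge\frac{M_n}{\sigma n}.\tag{8}$$
The last inequality holds for large $N$, because $M_{n+1}/(n+1)\ge1/N$ and $n+1>s_0$.

*Incomes with $n$ players.* Let $x$ be a best response for type $c$. It is positive by (6). Put
$$x'=X(\sigma sc),\qquad r=\frac{\sigma s}{M_n+1},\qquad\kappa=\sigma sk_n(x).$$
For large $N$ we have $\kappa\ge r\ge(1+\sigma)/2>1$. The optimality of $x$ and of $x'$ gives
$$\kappa W(x)-\sigma sch(x)\ge rW(x')-\sigma sch(x'),$$
$$W(x')-\sigma sch(x')\ge W(x)-\sigma sch(x).$$
Adding these yields $(\kappa-1)W(x)\ge(r-1)W(x')$.

We also have $\kappa(2-r)\le1$. This is clear if $r\ge2$. If $r<2$, then $M_n\ge s_0/3$, and Steps 1 and 2 give $\kappa=(1+o(1))r$. In that case
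$$\kappa(2-r)=(1+o(1))\big(1-(r-1)^2\big)\le1.$$
Equivalently, $\kappa(r-1)\ge\kappa-1$. Therefore $\kappa W(x)\ge W(x')$, that is,
$$I_n(x)\ge\frac{W(X(\sigma sc))}{\sigma s}.\tag{9}$$

Nonnegative profit with $n$ players means that $\nu M_n/n$ is at least a player's expected income. Combining this with (7), (8) and (9) gives
$$\int R_\sigma(t/s)\,d\mu(t)\ge0\qquad(s_0\le s\le s_1),\tag{10}$$
where
$$R_\sigma(q)=\sigma\nu F(\sigma q)-\frac q\sigma F\Big(\frac q\sigma\Big).$$
Note that $R_1(q)=(\nu-q)F(q)$ is the profit from posting a unit price $q$.

**Step 4: integrating over scales.**

Let $Q_\sigma(y)=\int_y^\infty R_\sigma(q)q^{-b-1}dq$. Since $\theta<\theta^*$,
$$Q_1(0)=\frac{\nu\theta\,\mathbb E[c^{-b}]-\mathbb E[c^{1-b}]}{b-1}<0.$$
The function $R_1$ is nonnegative below $\nu$ and negative above it, so $Q_1<0$ everywhere.

Each $R_\sigma$ vanishes below $\underline c/2$ and satisfies $|R_\sigma(q)|\le Cq$. By dominated convergence, $Q_\sigma\to Q_1$ uniformly as $\sigma\downarrow1$. Choose $\sigma$ so that $Q_\sigma\le0$ on $[0,q_1]$. For $q\ge q_1$ we have $R_\sigma(q)\le-q/4$, and hence
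$$Q_\sigma(y)\le-\frac{y^{1-b}}{4(b-1)}\qquad(y\ge q_1).$$

For $s<s_0$, the integral in (10) is at least $-C_0/s$. Multiply that integral by $s^{b-1}$ and integrate over $s\in(0,s_1]$. Fubini's theorem and the substitution $q=t/s$ give
$$\int t^bQ_\sigma(t/s_1)\,d\mu(t)\ge-\frac{C_0s_0^{b-1}}{b-1}.$$
The bounds on $Q_\sigma$, together with (7), now yield
$$s_1^{b-1}W(X(q_1s_1))\le4C_0s_0^{b-1}.$$
On the other hand, (5) gives
$$W(X(q_1s_1))\ge W(Z)-q_1s_1h(Z)\ge q_1s_1M_N/N.$$
Since $s_1$ is a constant multiple of $M_N$, inequality (4) follows. ∎

### E. Proof of Proposition 2

**Parameters.** Choose a small $a\in(0,1)$ and then $B$ with $\underline ch(a)<B<\nu a$. If $p>1$, also require $\overline ch(a)<\theta B$, which is possible because $h(a)/a\to0$. We then take $A$ small, and finally $x_0$ small. The constants $C$ do not depend on $A$ or $x_0$.

Write $w(x)=Ax^\theta e^{x^\delta}$. For small $A$ we have $w(a)/a<B$, so (3) is a prize function. Take $x_0<a$ with $w(x_0)/N>\overline ch(x_0)$. Then everyone contributes at least $x_0$.

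Call a support point *ordinary* if it differs from $a$. An ordinary $x$ satisfies $\underline ch(x)\le V(x)$, so
$$x\le CA^{\gamma(\theta)}<a/2.\tag{11}$$
A contribution at the bonus level is paid at most $B/a<\nu$ per unit. If everyone always chooses $a$, then $\pi/n\ge\nu a-B$, which suffices.

When $p>1$ and $2\le n<1/\theta$, that profile is an equilibrium. It gives each player a utility of at least $\theta B-\overline ch(a)>0$, whereas any other contribution earns at most $eA/a$. This proves the last claim of (b).

In the remaining cases, $n>1/\theta$, or $n=1/\theta$ and $p>1$. We may assume that ordinary points exist.

**Step 1: total contribution.**

Let $z$ be the least point in any player's support, say that of player $i$. Some type does not gain by raising $z$ slightly. Therefore
$$\mathbb E\Big[\frac{w(z)}{z+Y_i}\Big(\theta+\delta z^\delta-\frac z{z+Y_i}\Big)\Big]\le\overline czh'(z).$$
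Since $z/(z+Y_i)\le1/n$ and $S\ge z+Y_i$,
$$\frac1M\le\mathbb E\frac1S\le k_i(z)\le\frac{Cz^{p-\theta}}{A(\theta-1/n+\delta z^\delta)}.\tag{12}$$
For integers $n>1/\theta$, the difference $\theta-1/n$ is bounded away from zero. As $z\le M/n$, we obtain $M/n\ge(A/(Cn))^{\gamma(\theta)}$.

For $n=1/\theta$ and $p>1$, we have $\delta>0$ and $p-\theta-\delta>0$. Then (12) bounds $M$ below by a positive constant depending on $A$.

In both cases, it remains to show that $\pi$ is at least a constant multiple of $M$.

**Step 2: profit when $p>1$.**

The function $w$ increases and $k_j$ decreases, so $w(x_j)$ and $k_j(x_j)$ have nonpositive covariance. By (12) and $x_j\ge z$, the expected income of player $j$ from ordinary contributions is at most
$$\mathbb E[w(x_j)]\,\mathbb E\frac1S\le C\,\mathbb E[x_j^\theta]\,z^{p-\theta-\delta}\le Cz^{p-1-\delta}\,\mathbb E[x_j].$$
Hence $\pi\ge(\nu-B/a-Cz^{p-1-\delta})M$. Since $p-1-\delta>0$, (11) makes this at least $\frac12(\nu-B/a)M$ for small $A$.

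**Step 3: profit when $p=1$.**

Here $\delta=0$ and $w(x)=eAx^\theta$. By (12), $z^{1-\theta}\ge A/(CN)$. We take $x_0$ small enough that this forces $z>x_0$. Every ordinary point is then interior and satisfies the first-order condition.

By Jensen's inequality and (12), each player's expected income from ordinary contributions is at most
$$eA\,\mathbb E[S^{\theta-1}]\le eA\Big(\mathbb E\frac1S\Big)^{1-\theta}\le CA^\theta.\tag{13}$$

Fix a small $\varepsilon\in(0,\frac12)$ before choosing $A$. Call player $j$ *regular* if $n\ge1/\varepsilon$ and $\Pr(x_j=a)\le\varepsilon$. The bonus level pays at most $B$ in total, and anyone who chooses it expects at least $\underline ch(a)$. Hence $\sum_j\Pr(x_j=a)\le C$, and at most $C/\varepsilon$ players are not regular.

Let $j$ be regular, with largest ordinary point $Z_j$. Then $\mathbb E[1/S]\ge k_j(Z_j)/2$, so (12) gives
$$\underline cZ_j\le w(Z_j)k_j(Z_j)\le CZ_j^\theta z^{1-\theta}.$$
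His ordinary points therefore lie in $[z,Cz]$, while $Y_j\ge(n-1)z$. For each such point $x$,
$$\frac x{x+Y_j}=O(\varepsilon),\qquad k_j(x)=(1+O(\varepsilon))k_j(z).$$
For small $A$, (11) also gives $h'(x)=1+O(\varepsilon)$.

With $b=1/(1-\theta)$, the first-order condition of type $c$ now yields
$$I_j(x)=(1+O(\varepsilon))\frac{cx}\theta,\qquad x=(1+O(\varepsilon))\big(\theta eAk_j(z)\big)^bc^{-b}.$$
These relations hold with probability at least $1-\varepsilon$. So the ratio of his expected ordinary income to his expected ordinary contribution is
$$(1+O(\varepsilon))\frac{\mathbb E[c^{1-b}]}{\theta\,\mathbb E[c^{-b}]}.$$
Since $\theta>\theta^*$, we can fix $\varepsilon$ and $\eta>0$ so that both this ratio and $B/a$ are at most $\nu-\eta$. Applying (13) to the players who are not regular gives
$$\pi\ge\eta M-CA^\theta/\varepsilon.$$

Finally, every type can choose the bonus level, and utility is at most income. Hence
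$$\mathbb E\Big(\frac{Ba}{a+M}-ch(a)\Big)^+\le\frac{BM}a+CA^\theta.\tag{14}$$
The left side is continuous in $M$ and positive at $M=0$. So for all small $A$ we have $M\ge M_0$, with $M_0>0$ independent of $A$. Taking $A$ smaller if necessary gives $\pi\ge\eta M/2$. ∎

### F. Proofs of Theorems 1–3

For the upper bounds, it suffices to consider prize functions with a positive guarantee. We use $\pi\le\nu M$ at $n=N$.

**Theorem 1.** Lemmas 2(b) and 1 give $G(N)=O(N^{-\gamma(1/m)})$. For $p>1$, Proposition 2 with $\theta=1/m$ matches this bound.

For $p=1$, Lemma 3 with $\theta\uparrow\theta^*$ also gives $G(N)\le N^{-\gamma(\theta^*)+o(1)}$. Proposition 2 with $\theta\downarrow\max\{1/m,\theta^*\}$ gives the matching lower bound. ∎

**Theorem 2.** Lemma 2(a) and Lemma 1 with $\theta=0$ give the upper bound. For $p>1$, Proposition 2 with $\theta\downarrow0$, together with Proposition 1, gives the lower bound. ∎

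**Theorem 3.** If $V$ is nondecreasing, Lemma 2(a) gives $W(x)\le xV(1)\le C_0x$. Lemma 1 with $\theta=1$ then gives the upper bound.

For the lower bound when $p>1$, use a fixed prize $A\le1$. Every equilibrium has $M>0$. If $x=3M/n\le1$, contributing $x$ wins with probability at least $x/(x+M)=3/(n+3)\ge6/(5n)$. The players' expected utilities sum to at most $A$, so
$$A\ge\tfrac65A-n\overline ch(3M/n).$$
Thus $M/n\ge(A/n)^{1/p}/C$, which also holds if $3M/n>1$. For a small fixed $A$, we conclude that $\pi\ge\nu M-A=\Omega(n^{1-1/p})$.

When $p=1$, use $V=B\mathbf 1_{[a,1]}$, with $a$ and $B$ as in Appendix E. Then $\pi\ge(\nu-B/a)M$. Inequality (14) holds without its last term, so $M$ is bounded below by a positive constant. Hence $\pi/n=\Omega(1/N)$. ∎
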